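\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\e}{\varepsilon}
\newcommand{\hF}{\widehat F}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Observability with unbounded noise coefficients]{Sharp thresholds for the observability of backward stochastic evolution equations with unbounded noise coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

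\begin{abstract}
We determine how far the boundedness of the scalar coefficient $F$ can be relaxed in the null controllability of $dy=Ay\,dt+\chi_EBu\,dt+F(t)y\,dW$ and in the dual observability inequality. Suppose that $A$ is self-adjoint and that $(A,B)$ satisfies a spectral inequality with exponent $\gamma\in(0,1)$ and a matching locality condition. Let $0<\kappa\le1$. The inequality holds for all adapted $F$ such that $\sup_t|F(t)|^{2\kappa}$ has every exponential moment if and only if $\kappa\ge\gamma$ and the time set $E$ satisfies an explicit thickness condition near $t=0$. For constant $F\ne0$, the same condition decides whether all states have null controls in the Orlicz class $\exp(c\log^{1+1/\kappa})$. We apply this to degenerate, fourth order and heat equations whose control region is not dense. We also treat the heat equation with $E=(0,T)$ and $F=\sigma e^{aV}$, where $\sigma\neq0$, $a>0$ and $V$ is an independent Brownian motion. Null controls in $L^q$, $q>1$, exist when $a\sqrt q$ is small. However, for every $T$, a state that has such a control must vanish at distance more than $\sqrt{2/q}/a$ from the control region.
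\end{abstract}

\maketitle

\section{Introduction}

A spectral inequality bounds a finite sum of eigenfunctions by its observation. Since the work of Lebeau and Robbiano \cite{LR}, it has been a standard route to the null controllability of parabolic equations. In \cite{PW,AEWZ}, the heat equation was shown to be observable from measurable sets. In \cite{WZ}, the argument was carried out for abstract evolution equations: a spectral inequality with constant $Ne^{N\lambda^\gamma}$, $\gamma<1$, gives observability from every time set $E$ of positive measure. In these results, the value of $\gamma$ and the shape of $E$ affect only the constants.

For stochastic parabolic equations, the Carleman estimates of \cite{TZ} give null controllability with two controls, one of them in the diffusion. L\"u \cite{Lu} showed that one control in the drift suffices for the heat equation when the noise coefficient does not depend on space. Measurable control regions were treated in \cite{YZ}. Liu, Wu, Yang and Zhong \cite{LWYZ} proved the abstract version: under the spectral inequality, the equation
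\[
dy=Ay\,dt+\chi_EBu\,dt+F(t)y\,dW(t)
\]
is null controllable, with controls in $L^\infty_\F(0,T;L^2(\Omega;U))$, for every bounded adapted scalar $F$ and every $E$ of positive measure. Later work concerns the spatial structure of the noise. One control suffices for diagonal noise \cite{HLP}. On the torus, it suffices for analytic coefficients \cite{LuW,LiuW} and for certain nonlinear ones \cite{HP}. It can fail for a smooth coefficient \cite{HL}. In all these papers the size of the coefficient is bounded uniformly over the sample paths; \cite{LuW,LiuW} measure it in $L^\infty(\Omega;L^2(0,T))$. This excludes Gaussian coefficients, and also the log-normal ones of stochastic volatility models, for which the uncontrolled solution can lose its moments (see \cite{AP}).

This paper asks how far the theorem of \cite{LWYZ} can be improved in two respects: how large $F$ may be, and how small the control space may be. Both answers depend on $\gamma$ and on $E$. Put $\hF=\sup_t|F(t)|$. Assume the spectral inequality and a locality condition with the same exponent $\gamma$. We verify both for the three equations of \cite{LWYZ} when the control region is not dense and, in the degenerate case, contains an interval. Theorem \ref{thm:main} shows that the following are equivalent for $0<\kappa<1$.
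\begin{itemize}
\item The observability inequality holds for every $F$ such that $\E\exp(c\hF^{2\kappa})<\infty$ for all $c$.
\item For constant $F\neq0$, every state has a null control such that $\E\exp(c\log^{1+1/\kappa}(1+\sup_t\|u(t)\|))<\infty$ for some $c>0$.
\item One has $\kappa\ge\gamma$, and there is $b>0$ such that $|E\cap I|\ge\exp(-b|I|^{-\kappa/(1-\kappa)})$ for all intervals $I$ near $t=0$.
\end{itemize}
For $\kappa=1$, the first two statements hold for every $E$. Thus Gaussian tails are critical if all measurable sets are allowed. For $E=(0,T)$, the critical tails are $e^{-cx}$ for the heat and degenerate equations and $e^{-c\sqrt x}$ for the fourth order equation.

The obstruction also occurs in a natural model. Consider the heat equation with $E=(0,T)$ and $F=\sigma e^{aV}$, where $V$ is an independent Brownian motion. Theorem \ref{thm:lognormal} shows that it is null controllable in mean square for small $a>0$. It is not if $a\,d_G>1$, where $d_G$ is the largest distance to the control region, however large $T$ and however small $\sigma\ne0$ may be. We do not find the exact critical value of $a$. We know of no earlier threshold results for noise coefficients that are unbounded in the probability variable.

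For the positive results we use the Lebeau--Robbiano iteration, with explicit low frequency controls similar to the feedbacks of \cite{Xiang,HLP,HP}. Those papers switch from one frequency to the next at deterministic times. We switch at stopping times, as soon as the noise has amplified the state by a prescribed factor. The resulting control needs no information on the size of $F$. For the negative results we use the classical rescaling by the stochastic exponential. A change of measure then selects one path of the noise, on which the control yields a deterministic null control that is impossibly small. The deterministic bounds use the cutoff functions of Ehrenpreis and H\"ormander \cite[Section 1.4]{Ho}, and Gaussian estimates as in Miller's lower bound for the cost of fast controls \cite{Mi}.

Section \ref{sec:abstract} contains the abstract theorems and their proofs. Section \ref{sec:app} treats the degenerate, fourth order and heat equations, in that order.

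\section{An abstract equation}\label{sec:abstract}

We begin with the notation. The space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\bP)$ satisfies the usual conditions, $\cF_0$ is trivial, and $W$ is a one dimensional $\{\cF_t\}$-Brownian motion. Throughout this section the filtration may be the one generated by $W$. Adapted processes are taken to be progressively measurable, and suprema in $t$ are essential suprema over $(0,T)$.

Let $H$ and $U$ be real separable Hilbert spaces and let $B\in\mathcal L(U,H)$. Let $-A$ be self-adjoint on $H$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots\to\infty$ and an orthonormal basis of eigenvectors $e_j$. Put $S(t)=e^{tA}$. Let $\cE_\lambda$ be the orthogonal projection onto the span of $\{e_j:\lambda_j\le\lambda\}$, and let $\cE_\lambda^\perp=I-\cE_\lambda$. The set $E\subset(0,T)$ is measurable, with Lebesgue measure $|E|>0$. A \emph{coefficient} is a real adapted process $F$ such that
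\[
\hF:=\sup_t|F(t)|<\infty\quad\text{a.s.}
\]

The controlled equation is
\begin{equation}\label{eq:for}
dy=Ay\,dt+\chi_EBu\,dt+F(t)y\,dW(t),\qquad y(0)=y_0\in H,
\end{equation}
where $u$ is adapted and has paths in $L^1(0,T;U)$. Set
\[
\Gamma(t)=\exp\Big(\int_0^tF\,dW-\frac12\int_0^tF^2\,dr\Big).
\]
By It\^o's formula for each Fourier coefficient, the unique continuous weak solution of \eqref{eq:for} is $y=\Gamma\xi$, where, path by path, $\xi$ is the mild solution of
\begin{equation}\label{eq:det}
\xi'=A\xi+\chi_EBv,\qquad \xi(0)=y_0,
\end{equation}
with $v=u/\Gamma$. We call $u$ a \emph{null control} of $y_0$ if $y(T)=0$ a.s. We call $v\in L^1(0,T;U)$ a \emph{deterministic null control} of $y_0$ if $\xi(T)=0$. For $q\ge1$, let $q'$ be the conjugate exponent, and let
\[
\|u\|_q=\Big(\E\int_0^T\|u(t)\|^q\,dt\Big)^{1/q}
\]
be the norm of $L^q_\F:=L^q_\F(0,T;U)$.

The backward equation associated with \eqref{eq:for} is
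\begin{equation}\label{eq:back}
dz=-Az\,dt-F(t)Z\,dt+Z\,dW(t),\qquad z(T)=\eta.
\end{equation}
Its $L^2$ theory is not available for general unbounded $F$. We therefore take $\eta\in L^\infty_{\cF_T}(\Omega;H)$ and define
\[
z(t)=S(T-t)\,\E\big[\Gamma(T)\Gamma(t)^{-1}\eta\,\big|\,\cF_t\big].
\]
This process is bounded, because $\Gamma$ is a supermartingale. For bounded $F$ and the filtration of $W$, it is the usual solution of \eqref{eq:back}. The observability inequality of \cite{LWYZ} reads
\begin{equation}\label{eq:obs}
\|z(0)\|\le C\int_E\big(\E\|B^*z(t)\|^2\big)^{1/2}dt\qquad\text{for all }\eta\in L^\infty_{\cF_T}(\Omega;H).
\end{equation}

Fix $\gamma\in(0,1)$. We use the spectral condition of \cite{WZ,LWYZ} and a locality condition that goes in the opposite direction.

\smallskip
\noindent$\mathbf{(H)}$ There is $N>0$ such that $\|\cE_\lambda f\|\le Ne^{N\lambda^\gamma}\|B^*\cE_\lambda f\|$ for all $\lambda>0$ and $f\in H$.

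\smallskip
\noindent$\mathbf{(L)}$ There is a remote state. Here $y_0\in H$ is called \emph{remote} if there are $C_0>0$ and $\phi_K\in\mathcal D(A^K)$, $K\ge1$, such that
\[
B^*A^k\phi_K=0\ \ (0\le k<K),\qquad \|A^K\phi_K\|\le(C_0K)^{K/\gamma},\qquad \inf_K|\langle y_0,\phi_K\rangle|>0.
\]

In the applications, a state is remote as soon as it does not vanish outside the closure of the control region.

\begin{definition}
Let $0<\kappa<1$ and $s=\kappa/(1-\kappa)$. The set $E$ is \emph{$\kappa$-thick} if there are $T_0\in(0,T]$ and $b>0$ such that
\begin{equation}\label{eq:thick}
|E\cap I|\ge\exp(-b|I|^{-s})\qquad\text{for every open interval }I\subset(0,T_0).
\end{equation}
Every set of positive measure is called $1$-thick. For $0<\kappa\le1$, let $\cN_\kappa$ be the class of coefficients such that $\E\exp(c\hF^{2\kappa})<\infty$ for all $c>0$.
\end{definition}

Our main result is an equivalence.

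\begin{theorem}\label{thm:main}
Assume $\mathbf{(H)}$ and $\mathbf{(L)}$. Let $0<\kappa\le1$ and $\sigma\in\R\setminus\{0\}$. The following are equivalent.
\begin{itemize}
\item[(i)] $\kappa\ge\gamma$ and $E$ is $\kappa$-thick.
\item[(ii)] For every $F\in\cN_\kappa$, the inequality \eqref{eq:obs} holds with some constant $C$.
\item[(iii)] For every $F\in\cN_\kappa$, every $y_0\in H$ has a null control in $\bigcup_{q>1}L^q_\F$.
\item[(iv)] For $F\equiv\sigma$, every $y_0\in H$ has a null control such that, for some $c>0$,
\begin{equation}\label{eq:orlicz}
\E\exp\Big(c\log^{1+1/\kappa}\big(1+\sup_t\|u(t)\|\big)\Big)<\infty.
\end{equation}
\end{itemize}
\end{theorem}

It rests on two more precise statements.

\begin{theorem}\label{thm:upper}
Assume $\mathbf{(H)}$. Let $\gamma\le\kappa\le1$ and let $E$ be $\kappa$-thick. There is $C=C(N,\gamma,\kappa,\|B\|,E,T)$ such that, for every coefficient $F$, every $y_0\in H$ has a null control that satisfies
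\begin{equation}\label{eq:upper}
\E\sup_t\max\{\|u(t)\|,\|y(t)\|\}^q\le C^q\|y_0\|^q\,\E\exp\big(Cq^{1+\kappa}\hF^{2\kappa}\big)
\end{equation}
for all $q\ge1$ simultaneously.
\end{theorem}

\begin{theorem}\label{thm:lower}
The following statements hold without $\mathbf{(H)}$, with coefficients adapted to the filtration of $W$.
\begin{itemize}
\item[(a)] Let $0<\kappa<1$, and suppose that $E$ is not $\kappa$-thick. There is $F\in\cN_\kappa$ for which no $y_0\ne0$ has a null control in $\bigcup_{q>1}L^q_\F$.
\item[(b)] There is $F\in\bigcap_{\kappa<\gamma}\cN_\kappa$ for which, whatever $E$ is, no remote state has a null control in $\bigcup_{q>1}L^q_\F$.
\item[(c)] Let $y_0$ be remote. There is $c>0$ such that, for each $q>1$, some coefficient with $\E\exp(cq(q-1)^\gamma\hF^{2\gamma})<\infty$ leaves $y_0$ without a null control in $L^q_\F$.
\end{itemize}
\end{theorem}

\begin{remark}
Part (a) applies even to $B=I$. Part (c) shows that, for $\kappa=\gamma$ and under $\mathbf{(L)}$, the factor $q^{1+\gamma}$ in \eqref{eq:upper} has the right order as $q\to\infty$. The restriction $q>1$ is necessary: if $v$ is a deterministic null control, then $\Gamma v$ is a null control in $L^1_\F$ for every $F$.
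\end{remark}

\begin{remark}
A set that contains an interval $(0,T_0)$ is $\kappa$-thick for all $\kappa$. A set that misses intervals arbitrarily close to $0$ is $\kappa$-thick only for $\kappa=1$. All intermediate cases occur. For $p>0$, take
\[
E=(0,T)\cap\bigcup_{j,k\ge1}\big(j2^{-k},\,j2^{-k}+\exp(-2^{kp})\big).
\]
The left half of a short interval $I\subset(0,T)$ contains a point $j2^{-k}$ with $2^k\le4/|I|$. Hence $|E\cap I|\ge\exp(-(4/|I|)^p)$. Also $|E\cap(0,2^{-k})|\le\sum_{i>k}2^i\exp(-2^{ip})\le\exp(-2^{kp})$ for large $k$. So $E$ is $\kappa$-thick exactly when $\kappa\ge p/(1+p)$.
\end{remark}

We first relate \eqref{eq:obs} to the forward equation.

\begin{lemma}\label{lem:dual}
Let $F$ be a coefficient. If every $y_0$ has a null control with $\E\sup_t\|u(t)\|^2\le C^2\|y_0\|^2$, then \eqref{eq:obs} holds. If \eqref{eq:obs} holds, then every $y_0$ has a null control in $L^2_\F$.
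\end{lemma}

\begin{proof}
Let $u\in L^1_\F$. We have
\[
y(T)=\Gamma(T)S(T)y_0+\int_E\Gamma(T)\Gamma(t)^{-1}S(T-t)Bu(t)\,dt
\]
and $\E[\Gamma(T)/\Gamma(t)\,|\,\cF_t]\le1$. So $y(T)$ is integrable, and Fubini's theorem gives
\begin{equation}\label{eq:dual}
\E\langle y(T),\eta\rangle=\langle y_0,z(0)\rangle+\E\int_E\langle u,B^*z\rangle\,dt.
\end{equation}
The first assertion follows by taking $y_0=z(0)$. Under \eqref{eq:obs}, the map $\chi_EB^*z\mapsto-\langle y_0,z(0)\rangle$ is a well defined bounded linear functional on a subspace of $L^2_\F$. Represent it by $u\in L^2_\F$. Then \eqref{eq:dual} gives $\E\langle y(T),\eta\rangle=0$ for all bounded $\eta$, so $y(T)=0$.
\end{proof}

We will use the following standard inequality. If $X$ is a continuous local martingale with $X_0=0$, and $\theta,x>0$, then
\begin{equation}\label{eq:mart}
\bP\Big(X_t\ge\frac\theta2\langle X\rangle_t+x\ \text{ for some }t\le T\Big)\le e^{-\theta x}.
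\end{equation}
It is the maximal inequality for the supermartingale $\exp(\theta X-\theta^2\langle X\rangle/2)$.

Next we construct the control. Assume $\mathbf{(H)}$ and \eqref{eq:thick}, with $\gamma\le\kappa<1$. Set
\[
\Theta=N+b+2,\qquad h=1+6\Theta,\qquad L_k=2^kL_0,\qquad \nu_k=L_k^{1/\kappa},\qquad \e_k=L_k^{-1/s},
\]
so that $\nu_k\e_k=L_k$. Fix $L_0\ge1$ so large that $e^{L_0}\ge1+N+N\|B\|$ and $h\sum_{k\ge0}\e_k<T_0$. Let $V$ be a continuous adapted real process and let $R>0$. We take $V=0$ except in Section \ref{sec:heat}. Define stopping times by $\tau_0=0$ and
\[
\tau_{k+1}=(\tau_k+h\e_k)\wedge\inf\big\{t\ge\tau_k:\ \Gamma(t)\ge e^{L_k}\Gamma(\tau_k)\ \text{ or }\ |V(t)-V(\tau_k)|\ge R\big\}.
\]
We call $[\tau_k,\tau_{k+1})$ \emph{stage $k$}. It is \emph{interrupted} on the event $J_k=\{\tau_{k+1}<\tau_k+h\e_k\}$.

\begin{proposition}\label{prop:stages}
In this setting, every $y_0$ has a null control such that, for all $q\ge1$,
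\begin{equation}\label{eq:stages}
\E\sup_t\max\{\|u(t)\|,\|y(t)\|\}^q\le\|y_0\|^q\Big(e^{2q\Theta L_0}+\sum_{k\ge0}e^{4q\Theta L_k}\bP(J_k)\Big).
\end{equation}
\end{proposition}

\begin{proof}
By $\mathbf{(H)}$, the operator $\cE_{\nu_k}BB^*\cE_{\nu_k}$ is invertible on the range of $\cE_{\nu_k}$. Put $\cR_k=B^*(\cE_{\nu_k}BB^*\cE_{\nu_k})^{-1}\cE_{\nu_k}$. Since $\nu_k^\gamma\le L_k$,
\[
\cE_{\nu_k}B\cR_k=\cE_{\nu_k},\qquad\|\cR_k\|\le Ne^{NL_k}.
\]
The variable $m_k=|E\cap(\tau_k,\tau_k+\e_k)|$ is $\cF_{\tau_k}$-measurable, and $m_k\ge e^{-bL_k}$ by \eqref{eq:thick}. On stage $k$, define recursively
\[
u(t)=\frac{\Gamma(t)}{\Gamma(\tau_k)}v_k(t),\qquad v_k(t)=-\frac{\mathbf 1_{\{t<\tau_k+\e_k\}}}{m_k}\,\cR_kS(t-\tau_k)y(\tau_k).
\]
Put $u=0$ from $\tau_\infty=\lim\tau_k<T_0$ on. This process is adapted.

On stage $k$, the function $\zeta=\Gamma(\tau_k)y/\Gamma$ solves $\zeta'=A\zeta+\chi_EBv_k$ with $\zeta(\tau_k)=y(\tau_k)$. Hence
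\[
\|\zeta(t)\|\le(1+\|B\|\|\cR_k\|)\|y(\tau_k)\|\le e^{(N+1)L_k}\|y(\tau_k)\|.
\]
Also $\Gamma(t)\le e^{L_k}\Gamma(\tau_k)$ there. Consequently
\begin{equation}\label{eq:one}
\max\{\|u(t)\|,\|y(t)\|\}\le e^{\Theta L_k}\|y(\tau_k)\|\qquad\text{on stage }k.
\end{equation}
The bound for $y$ extends to $t=\tau_{k+1}$. Since $L_0+\dots+L_{k-1}\le L_k$, we get, on every path,
\begin{equation}\label{eq:always}
\|y(\tau_k)\|\le e^{\Theta L_k}\|y_0\|.
\end{equation}

Suppose that stage $k$ is not interrupted. For $\tau_k\le t\le\tau_k+\e_k$, Duhamel's formula gives
\[
\cE_{\nu_k}\zeta(t)=\Big(1-\frac{|E\cap(\tau_k,t)|}{m_k}\Big)S(t-\tau_k)\cE_{\nu_k}y(\tau_k).
\]
This vanishes at $t=\tau_k+\e_k$. During the remaining time $6\Theta\e_k$ the control is zero, so $\|\zeta\|$ is multiplied by at most $e^{-6\Theta L_k}$. With \eqref{eq:always}, we obtain
\begin{equation}\label{eq:good}
\|y(\tau_{k+1})\|\le e^{-5\Theta L_k}\|y(\tau_k)\|\le e^{-2\Theta L_{k+1}}\|y_0\|.
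\end{equation}

By \eqref{eq:one}--\eqref{eq:good}, on stage $k+1$ we have
\[
\max\{\|u(t)\|,\|y(t)\|\}\le
\begin{cases}
e^{4\Theta L_k}\|y_0\|&\text{on }J_k,\\
e^{-2\Theta L_k}\|y_0\|&\text{off }J_k.
\end{cases}
\]
The paths of $\log\Gamma$ and $V$ are uniformly continuous, so each path has finitely many interrupted stages. Thus $u$ has bounded paths, and $y(\tau_\infty)=\lim y(\tau_k)=0$. It follows that $y(T)=0$. The last display and \eqref{eq:one} for $k=0$ give \eqref{eq:stages}.
\end{proof}

To estimate $\bP(J_k)$, apply \eqref{eq:mart} to $X_t=\int_{t\wedge\tau_k}^{t\wedge\tau_{k+1}}F\,dW$, with $\theta=10q\Theta$ and $x=L_k/2$. If $\Gamma(\tau_{k+1})\ge e^{L_k}\Gamma(\tau_k)$, then $X_T\ge L_k$. Hence
\begin{equation}\label{eq:trigger}
\bP\big(\Gamma(\tau_{k+1})\ge e^{L_k}\Gamma(\tau_k)\big)\le e^{-5q\Theta L_k}+\bP\Big(\int_{\tau_k}^{\tau_{k+1}}F^2dt>\frac{L_k}{10q\Theta}\Big).
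\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\kappa<1$ and take $V=0$. Then $\bP(J_k)$ is at most the left side of \eqref{eq:trigger}. The last event in \eqref{eq:trigger} implies $10q\Theta h\hF^2>\nu_k$, that is, $(10q\Theta h)^\kappa\hF^{2\kappa}>L_k$. Markov's inequality gives
\[
\bP(J_k)\le2e^{-5q\Theta L_k}\,\E\exp\big(5q\Theta(10q\Theta h)^\kappa\hF^{2\kappa}\big).
\]
Since $\sum_ke^{-q\Theta L_k}\le1$, the estimate \eqref{eq:upper} follows from \eqref{eq:stages}.

Let $\kappa=1$. Under $\mathbf{(H)}$, every $y_0$ has a deterministic null control with $\sup_t\|v(t)\|\le C\|y_0\|$. This is the dual form of the observability inequality of \cite{WZ}, or of \cite[Theorem 2.1]{LWYZ} with $F=0$. Take $u=\Gamma v$. It remains to bound $\E\sup_t\Gamma^q$. Let $X=\int F\,dW$ and $Y=\sup_t(X_t-2q\langle X\rangle_t)$. By \eqref{eq:mart}, $\bP(Y\ge x)\le e^{-4qx}$, so $\E e^{2qY}\le2$. Therefore
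\[
\E\sup_t\Gamma(t)^q\le\E\,e^{qY+2q^2\langle X\rangle_T}\le\sqrt2\,\big(\E\,e^{4q^2T\hF^2}\big)^{1/2},
\]
which gives \eqref{eq:upper}.
\end{proof}

We turn to the lower bounds. If $v$ is a deterministic null control, we can solve \eqref{eq:det} backward from $\xi(T)=0$ on the range of $\cE_\mu$. This gives
\begin{equation}\label{eq:low}
\cE_\mu\xi(t)=-\int_t^Te^{-(r-t)A}\cE_\mu\chi_E(r)Bv(r)\,dr,\qquad 0\le t\le T,\ \mu>0.
\end{equation}

\begin{lemma}\label{lem:det}
If $y_0\neq0$, there is $c_0>0$ such that all its deterministic null controls satisfy
\begin{equation}\label{eq:c0}
\int_E\|v(t)\|\,dt\ge c_0.
\end{equation}
If $y_0$ is remote, there are $c_1,\mu_0>0$ such that they all satisfy
\begin{equation}\label{eq:c1}
\int_0^Te^{\mu t}\|v(t)\|\,dt\ge e^{c_1\mu^\gamma}\qquad\text{for all }\mu\ge\mu_0.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:low} at $t=0$, we have $|\langle y_0,e_j\rangle|\le\|B\|e^{\lambda_jT}\int_E\|v\|\,dt$ for each $j$. This proves \eqref{eq:c0}.

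Let $y_0$ be remote. For large $\mu$, put $K=\lfloor(\mu/e)^\gamma/C_0\rfloor$, so that $\|A^K\phi_K\|\le\mu^Ke^{-K}$. Let $\psi=\cE_\mu\phi_K$. The spectral theorem gives
\[
\|A^k(\phi_K-\psi)\|\le\mu^ke^{-K}\quad(k<K),\qquad\|A^k\psi\|\le\mu^ke^{-K}\quad(k\ge K).
\]
Since $B^*A^k\phi_K=0$ for $k<K$, we get $\|B^*A^k\psi\|\le\|B\|\mu^ke^{-K}$ for every $k\ge0$. Summing the exponential series gives $\|B^*e^{-tA}\psi\|\le\|B\|e^{\mu t-K}$ for $t\ge0$. Now pair \eqref{eq:low} at $t=0$ with $\psi$, and use $\|\phi_K-\psi\|\le e^{-K}$:
\[
|\langle y_0,\phi_K\rangle|\le e^{-K}\Big(\|y_0\|+\|B\|\int_0^Te^{\mu t}\|v(t)\|\,dt\Big).
\]
The left side is bounded below independently of $K$, and \eqref{eq:c1} follows.
\end{proof}

The next lemma turns a moment bound on $u$ into a weighted bound on one deterministic null control.

\begin{lemma}\label{lem:select}
Let $q>1$ and let $u\in L^q_\F$ be a null control of $y_0$. Let $\bQ\ll\bP$ be a probability on $\cF_T$ with right-continuous density process $\rho$, and let $\bQ(\Omega_0)>1/2$. Then there is a path in $\Omega_0$ on which $v=u/\Gamma$ is a deterministic null control of $y_0$ and
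\[
\|v(t)\|=g(t)\,\frac{\rho(t)^{1/q}}{\Gamma(t)}\quad\text{for a.e. }t,\qquad\|g\|_{L^q(0,T)}\le2\|u\|_q.
\]
\end{lemma}

\begin{proof}
We have $\bQ(\rho(t)=0)=0$ for each $t$. So $g=\|u\|\rho^{-1/q}$ is defined $dt\otimes\bQ$-a.e., and
\[
\E_\bQ\int_0^Tg^q\,dt=\int_0^T\E\big[\|u(t)\|^q\mathbf 1_{\{\rho(t)>0\}}\big]dt\le\|u\|_q^q.
\]
The equality uses that $u$ is adapted. By Markov's inequality, the bound on $g$ fails with $\bQ$-probability at most $1/2$. Finally, $\xi(T)=0$ holds $\bQ$-a.s.
\end{proof}

We also need intervals on which a set is thin. Suppose that $E$ is not $\kappa$-thick. Then there are intervals $I_n=(r_n,r_n+\delta_n)\subset(0,T)$, $n\ge1$, such that
\begin{equation}\label{eq:order}
r_n>0,\qquad r_{n+1}+\delta_{n+1}\le r_n,\qquad r_n\to0,
\end{equation}
and
\begin{equation}\label{eq:thin}
\delta_{n+1}\le\delta_n\le1,\qquad|E\cap I_n|\le e^{-n\ell_n},\qquad\text{where }\ell_n=\delta_n^{-s}.
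\end{equation}
To obtain $I_n$, take an interval that violates \eqref{eq:thick} with $b=2^sn$ and with $T_0$ small enough, and keep its right half. We will use that $(s+1)\kappa=s$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
All three parts use one construction. Take intervals $I_n\subset(0,T)$ that satisfy \eqref{eq:order}, with midpoints $t_n$. Take an increasing sequence $M_n>0$ and numbers $p_n>0$ with $\sum p_n\le1/2$. Choose events $\Omega_n$ of probability $p_n$ that depend only on $W(t_n)-W(r_n)$. Put
\[
F(t)=\sup_{n\ge1}M_n\mathbf 1_{\Omega_n}\mathbf 1_{\{t>t_n\}}.
\]
By the Borel--Cantelli lemma, $F$ is a coefficient. Moreover,
\begin{equation}\label{eq:tail}
\E\exp(c\hF^{2\kappa})\le1+\sum_np_n\exp(cM_n^{2\kappa}).
\end{equation}

Let $\Omega_n'=\Omega_n\setminus\bigcup_{m>n}\Omega_m$. The removed event belongs to $\cF_{r_n}$, and $\Omega_n$ is independent of $\cF_{r_n}$. Hence
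\[
\bP(\Omega_n')\ge p_n/2,\qquad\bP(\Omega_n'\,|\,\cF_t)\le p_n\quad(t\le r_n).
\]
On $\Omega_n'$, we have $F(t)=M_n\mathbf 1_{\{t>t_n\}}$.

Suppose that $y_0$ has a null control $u\in L^q_\F$, with $q>1$. Define $\bQ$ by
\[
\rho(T)=\frac{\mathbf 1_{\Omega_n'}}{\bP(\Omega_n')}\exp\Big(qM_n\big(W(T)-W(t_n)\big)-\frac{q^2M_n^2}2(T-t_n)\Big).
\]
Then $\bQ(\Omega_n')=1$. On $\Omega_n'$, the Brownian terms cancel in $\rho^{1/q}/\Gamma$. With $\mu_n=(q-1)M_n^2/2$, we find there
\[
\frac{\rho(t)^{1/q}}{\Gamma(t)}\le w_n(t):=
\begin{cases}
2,&t\le r_n,\\
2p_n^{-1/q}e^{-\mu_n(t-t_n)_+},&t>r_n.
\end{cases}
\]
Lemma \ref{lem:select} gives deterministic null controls $v_n$ of $y_0$ such that
\begin{equation}\label{eq:vn}
\|v_n(t)\|\le g_n(t)w_n(t),\qquad\|g_n\|_{L^q(0,T)}\le2\|u\|_q.
\end{equation}
Below, $\e>0$ is a constant chosen to make $\sum p_n\le1/2$.

(a) Take the intervals of \eqref{eq:thin}, and put
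\[
M_n^2=n\delta_n^{-s-1},\qquad p_n=\e\exp\big(-n^{(1+\kappa)/2}\ell_n\big).
\]
Then $M_n^{2\kappa}=n^\kappa\ell_n$ and $\ell_n\ge1$, so $F\in\cN_\kappa$ by \eqref{eq:tail}. Split the integral in \eqref{eq:c0} into its parts before, in and after $I_n$. Since $M_n^2\delta_n=n\ell_n$, H\"older's inequality and \eqref{eq:vn} give
\[
c_0\le4\|u\|_q\Big(r_n^{1/q'}+p_n^{-1/q}e^{-n\ell_n/q'}+T^{1/q'}p_n^{-1/q}e^{-(q-1)n\ell_n/4}\Big).
\]
The right side tends to zero, because $(1+\kappa)/2<1$. This is a contradiction.

(b) Take $M_n=2^n$ and $I_n=(4^{-n}T/2,\,4^{-n}T)$. Then $\mu_nt_n$ is bounded, so $e^{\mu_nt}w_n(t)\le Cp_n^{-1/q}$ on $(0,T)$. If $y_0$ is remote, \eqref{eq:c1} and \eqref{eq:vn} give, for large $n$,
\begin{equation}\label{eq:contra}
\exp\big(c_12^{-\gamma}(q-1)^\gamma M_n^{2\gamma}\big)\le Cp_n^{-1/q}\|u\|_q,
\end{equation}
with $C$ independent of $n$. Choose $p_n=\e\exp(-M_n^{2\gamma}/n)$. Then \eqref{eq:contra} fails for large $n$, and \eqref{eq:tail} shows that $F\in\cN_\kappa$ for all $\kappa<\gamma$.

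(c) Keep the $M_n$ and $I_n$ of (b). Put $c=c_1/5$ and $p_n=\e\exp(-2cq(q-1)^\gamma M_n^{2\gamma})$. The required moment is finite by \eqref{eq:tail}. Since $2c<c_12^{-\gamma}$, the inequality \eqref{eq:contra} again fails for large $n$.
\end{proof}

For a constant coefficient, the same method bounds the growth of the moments from below.

\begin{proposition}\label{prop:const}
Let $F\equiv\sigma\neq0$, and let $u$ be a null control of $y_0$.
\begin{itemize}
\item[(a)] If $y_0$ is remote and $\mu=(q-1)\sigma^2/2\ge\mu_0$, then $2(1+T)\|u\|_q\ge e^{c_1\mu^\gamma}$.
\item[(b)] If $y_0\ne0$ and $E$ is not $\kappa$-thick, then $\limsup_{q\to\infty}q^{-\kappa}\log\|u\|_q=\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
We may assume that the norms in question are finite.

(a) Take $\rho(t)=\exp(q\sigma W(t)-q^2\sigma^2t/2)$. Then $\rho^{1/q}/\Gamma=e^{-\mu t}$. Lemma \ref{lem:select} and \eqref{eq:c1} give $e^{c_1\mu^\gamma}\le\int_0^Tg\,dt\le2(1+T)\|u\|_q$.

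(b) Take the intervals of \eqref{eq:thin}. Put $q=q_n=1+n\delta_n^{-s-1}\ge2$ and $\mu=(q-1)\sigma^2/2$. Let
\[
\rho(t)=\exp\Big(q\sigma\big(W(t)-W(t\wedge r_n)\big)-\frac{q^2\sigma^2}2(t-r_n)_+\Big).
\]
Then $\bQ=\bP$ on $\cF_{r_n}$, and $\rho(t)^{1/q}/\Gamma(t)=\Gamma(r_n)^{-1}e^{-\mu(t-r_n)}$ for $t>r_n$. The event
\[
\Omega_0=\Big\{\Gamma(r_n)\ge\frac12,\ \int_0^{r_n}\frac{\|u\|}{\Gamma}\,dt\le\frac{c_0}2\Big\}\in\cF_{r_n}
\]
has probability tending to one. For large $n$, Lemma \ref{lem:select} and \eqref{eq:c0} give
\[
\frac{c_0}2\le\int_{E\cap(r_n,T)}\|v\|\,dt\le4\|u\|_{q_n}\Big(e^{-n\ell_n/2}+(1+T)e^{-\sigma^2n\ell_n/2}\Big).
\]
So $\log\|u\|_{q_n}\ge cn\ell_n$ for some $c>0$ and all large $n$, whereas $q_n^\kappa\le2n^\kappa\ell_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:upper} and Lemma \ref{lem:dual} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii). Parts (a) and (b) of Theorem \ref{thm:lower} give (iii)$\Rightarrow$(i).

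Let $F\equiv\sigma$, and write $X=\log(1+\sup_t\|u(t)\|)$. Under (i), the control of Theorem \ref{thm:upper} satisfies $\E e^{qX}\le\exp(C_1q^{1+\kappa})$ for some $C_1$ and all $q\ge1$. Markov's inequality with $q=(x/(2C_1))^{1/\kappa}$ gives $\bP(X>x)\le\exp(-c'x^{1+1/\kappa})$ for some $c'>0$ and all large $x$. This proves (iv).

Conversely, Young's inequality gives $qX\le cX^{1+1/\kappa}+C_cq^{1+\kappa}$. So \eqref{eq:orlicz} implies $\log\|u\|_q\le Cq^\kappa$ for all $q\ge1$. Apply this to a remote state. Proposition \ref{prop:const} then shows that $\kappa\ge\gamma$ and that $E$ is $\kappa$-thick.
\end{proof}

\section{Applications}\label{sec:app}

In this section, $D\subset\R^n$ is a bounded domain and $H=U=L^2(D)$. The operator $B$ is multiplication by $\chi_G$, where $G\subset D$ is measurable and $|G|>0$. One lemma verifies $\mathbf{(L)}$ in all three examples.

\begin{lemma}\label{lem:remote}
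Suppose that $C_c^\infty(D)\subset\mathcal D(A)$, and that $A$ acts on $C_c^\infty(D)$ as a differential operator of order $m\ge2$ whose coefficients are real analytic in $D$. Then every $y_0$ that is not a.e.\ zero on $D\setminus\overline G$ is remote, with $\gamma=1/m$.
\end{lemma}

\begin{proof}
By Lebesgue's differentiation theorem, there is a ball $O'\Subset D\setminus\overline G$ with $\int_{O'}y_0\neq0$. Increase its radius by a small amount $2\delta$. This gives a ball $O\Subset D\setminus\overline G$ with $\int_{O\setminus O'}|y_0|\le\frac12|\int_{O'}y_0|$. Take the indicator function of the concentric ball of intermediate radius. Let $\phi_K$ be its convolution with $mK$ copies of a fixed nonnegative mollifier, each rescaled to radius $\delta/(mK)$.

Then $0\le\phi_K\le1$, $\phi_K=1$ on $O'$, and $\phi_K$ is smooth and supported in $\overline O$. Hence $|\langle y_0,\phi_K\rangle|\ge\frac12|\int_{O'}y_0|$, and $\chi_GA^k\phi_K=0$ for all $k$. For $X=C_1K$, write
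\[
[\phi]_j=\max_{|\beta|\le j}X^{-|\beta|}\sup_{\overline O}|\partial^\beta\phi|.
\]
Putting each derivative on a different mollifier shows that $[\phi_K]_{mK}\le1$, if $C_1\ge1$ is large enough.

Each coefficient $f$ of $A$ satisfies $|\partial^\beta f|\le C_2^{1+|\beta|}|\beta|!$ on $\overline O$. Take $C_1\ge2mC_2$. For $j\le mK$, Leibniz's rule gives
\[
[f\phi]_j\le C_2\sum_{i\ge0}\Big(\frac{C_2mK}X\Big)^i[\phi]_j\le2C_2[\phi]_j.
\]
Thus $[A\phi]_{j-m}\le C_3X^m[\phi]_j$ for $m\le j\le mK$, with $C_3$ independent of $j$ and $K$. After $K$ steps we obtain $\sup|A^K\phi_K|\le(C_3X^m)^K$. So $\|A^K\phi_K\|\le(C_0K)^{mK}$ for some $C_0$.
\end{proof}

\subsection{Stochastic degenerate equation}

Let $D=(0,1)$ and $0<\alpha<2$. Consider
\begin{equation}\label{eq:deg}
dy=(x^\alpha y_x)_x\,dt+\chi_E\chi_Gu\,dt+F(t)y\,dW(t).
\end{equation}
We impose $y=0$ at $x=1$. At $x=0$, we impose $y=0$ if $\alpha<1$, and $x^\alpha y_x=0$ if $\alpha\ge1$.

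\begin{theorem}
Suppose that $G$ contains an open interval and is not dense in $(0,1)$. For \eqref{eq:deg}, each of the properties \emph{(ii)--(iv)} of Theorem \ref{thm:main} holds if and only if $\kappa\ge1/2$ and $E$ is $\kappa$-thick.
\end{theorem}

\begin{proof}
Buffe, Phung and Slimani \cite{BPS} proved that $\|\cE_\lambda f\|\le Ne^{N\sqrt\lambda}\|\cE_\lambda f\|_{L^2(O)}$ for this operator and every nonempty open $O\subset(0,1)$, with $N=N(\alpha,O)$. This gives $\mathbf{(H)}$ with $\gamma=1/2$. Lemma \ref{lem:remote} with $m=2$ gives $\mathbf{(L)}$.
\end{proof}

\subsection{Stochastic fourth order parabolic equation}

From now on, $\partial D$ is of class $C^2$. By \cite[Theorem 5]{AEWZ}, the spectral projections of the Dirichlet Laplacian $\Delta_D$ satisfy
\begin{equation}\label{eq:AEWZ}
\|\cE_\lambda f\|\le Ne^{N\sqrt\lambda}\|\cE_\lambda f\|_{L^2(G)},\qquad N=N(D,G).
\end{equation}
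Consider the equation generated by $A=-\Delta_D^2$, namely
\begin{equation}\label{eq:fourth}
dy=-\Delta^2y\,dt+\chi_E\chi_Gu\,dt+F(t)y\,dW(t),\qquad y=\Delta y=0\ \text{ on }\partial D.
\end{equation}

\begin{theorem}
Suppose that $G$ is not dense in $D$. For \eqref{eq:fourth}, each of the properties \emph{(ii)--(iv)} of Theorem \ref{thm:main} holds if and only if $\kappa\ge1/4$ and $E$ is $\kappa$-thick.
\end{theorem}

\begin{proof}
The eigenvalues of $-A$ are the squares of those of $-\Delta_D$. So \eqref{eq:AEWZ} gives $\mathbf{(H)}$ with $\gamma=1/4$. Lemma \ref{lem:remote} with $m=4$ gives $\mathbf{(L)}$.
\end{proof}

For $E=(0,T)$, the critical power of $\hF$ is thus $1/2$, and the best power of the logarithm in \eqref{eq:orlicz} is $5$.

\subsection{Stochastic heat equation}\label{sec:heat}

Finally, consider
\begin{equation}\label{eq:heat}
dy=\Delta y\,dt+\chi_E\chi_Gu\,dt+F(t)y\,dW(t),\qquad y=0\ \text{ on }\partial D.
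\end{equation}
The inequality \eqref{eq:AEWZ} and Lemma \ref{lem:remote} give $\mathbf{(H)}$ and $\mathbf{(L)}$ with $\gamma=1/2$, when $G$ is not dense. This proves the following result.

\begin{theorem}
Suppose that $G$ is not dense in $D$. For \eqref{eq:heat}, each of the properties \emph{(ii)--(iv)} of Theorem \ref{thm:main} holds if and only if $\kappa\ge1/2$ and $E$ is $\kappa$-thick.
\end{theorem}

For $E=(0,T)$, the critical power of $\hF$ is $1$, and the best power of the logarithm in \eqref{eq:orlicz} is $3$.

The coefficients in Theorem \ref{thm:lower} jump to large values with almost no warning. A continuous coefficient leaves the controller time to react, so its tails may be much heavier. We now study the log-normal case. Let $(W,V)$ be a two dimensional standard $\{\cF_t\}$-Brownian motion, and let
\begin{equation}\label{eq:logn}
F(t)=\sigma e^{aV(t)},\qquad\sigma\neq0,\quad a>0.
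\end{equation}
For $q>1$ and $t>0$, conditioning on $V$ and using Jensen's inequality gives
\[
\E\,\Gamma(t)^q\ge\E\exp\Big(\frac{q(q-1)\sigma^2t}2\exp\Big(\frac{2a}t\int_0^tV\,dr\Big)\Big)=\infty.
\]
So a nonzero uncontrolled solution has no moment of order greater than one at any positive time.

\begin{theorem}\label{thm:lognormal}
Consider \eqref{eq:heat} with the coefficient \eqref{eq:logn}. Let $T>0$ and $q>1$.
\begin{itemize}
\item[(a)] There is $a_0=a_0(D,G)>0$ with the following property. If $E=(0,T)$ and $a\sqrt q<a_0$, then every $y_0$ has a null control with $\E\sup_t\max\{\|u(t)\|,\|y(t)\|\}^q\le C\|y_0\|^q$, where $C$ does not depend on $y_0$.
\item[(b)] For any $E$, if $y_0$ has a null control in $L^q_\F$, then
\[
y_0=0\quad\text{a.e. on }\Big\{x\in D:\ \dist(x,G)>\frac1a\sqrt{\frac2q}\Big\}.
\]
\end{itemize}
In particular, let $E=(0,T)$ and $d_G=\sup_{x\in D}\dist(x,G)$. Then \eqref{eq:obs} holds if $a<a_0/\sqrt2$, and it fails if $a\,d_G>1$.
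\end{theorem}

\begin{proof}
The last assertion follows from (a), (b) and Lemma \ref{lem:dual}.

(a) Use Proposition \ref{prop:stages} with $\kappa=1/2$, $b=1$, the process $V$, and $R^2=10q\Theta h$. Here $\e_k=1/L_k$. By the strong Markov property and the Gaussian maximal inequality,
\begin{equation}\label{eq:Vtrigger}
\bP\big(|V(\tau_{k+1})-V(\tau_k)|\ge R\big)\le2\exp\Big(-\frac{R^2}{2h\e_k}\Big).
\end{equation}
The right side equals $2e^{-5q\Theta L_k}$. On stage $k$ we have $|V|\le(k+1)R$. Hence, on every path,
\begin{equation}\label{eq:Fstage}
\int_{\tau_k}^{\tau_{k+1}}F^2dt\le\sigma^2e^{2a(k+1)R}h\e_k.
\end{equation}
Put $a_0=(\log2)/\sqrt{10\Theta h}$, which depends only on $N$. If $a\sqrt q<a_0$, then $e^{2aR}<4$. So the right side of \eqref{eq:Fstage} is at most $L_k/(10q\Theta)$ for large $k$. For such $k$, the bounds \eqref{eq:trigger} and \eqref{eq:Vtrigger} give $\bP(J_k)\le3e^{-5q\Theta L_k}$. Thus the series in \eqref{eq:stages} converges.

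(b) Fix $d>\sqrt{2/q}/a$. Let $\psi\in L^2(D)$ have norm one and vanish outside $\{x:\dist(x,G)\ge d\}$. It suffices to prove that $\langle y_0,\psi\rangle=0$. Choose $a'\in(0,a)$ and $\theta>0$ such that
\[
\beta:=\frac{1+\theta}{2q(a')^2}<\frac{d^2}4.
\]
Let $0<\delta<t_0<T$. The constants $C$ below do not depend on $\delta$ or $t_0$.

\emph{Step 1: a path on which $F$ becomes large just before $t_0$.} Let $f(t)=1/(a'(t_0-t))$ for $t<t_0-\delta$, and $f(t)=0$ afterwards. Put
\[
\rho(t)=\exp\Big(q\int_0^tF\,dW-\frac{q^2}2\int_0^tF^2dr+\int_0^tf\,dV-\frac12\int_0^tf^2dr\Big).
\]
Given $V$, the variable $\int_0^TF\,dW$ is centered Gaussian with variance $\int_0^TF^2dr$. So $\E\rho(T)=1$, and $\rho$ is the density process of a probability $\bQ$. By Girsanov's theorem, $\widetilde V(t)=V(t)-\int_0^tf\,dr$ is a $\bQ$-Brownian motion. Moreover,
\[
\frac{\rho(t)^{1/q}}{\Gamma(t)}=\exp\Big(\frac1q\int_0^tf\,d\widetilde V+\frac1{2q}\int_0^tf^2dr-\frac{q-1}2\int_0^tF^2dr\Big).
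\]
Let $\Omega_0$ be the event that, for all $t\le T$,
\[
\widetilde V(t)\ge-M\qquad\text{and}\qquad\int_0^tf\,d\widetilde V\le\frac\theta2\int_0^tf^2dr+M.
\]
By \eqref{eq:mart}, $\bQ(\Omega_0)\ge1-e^{-M^2/(2T)}-e^{-\theta M}$. Fix $M=M(T,\theta)$ so that this exceeds $1/2$.

For all $t$, we have $\int_0^tf^2dr\le(a')^{-2}/\max\{t_0-t,\delta\}$. For $t\ge t_0-\delta$, we have $\int_0^tf\,dr=(a')^{-1}\log(t_0/\delta)$. So, on $\Omega_0$,
\[
\frac{q-1}2F(t)^2\ge\mu:=\frac{q-1}2\sigma^2e^{-2aM}\Big(\frac{t_0}\delta\Big)^{2a/a'}\qquad(t_0-\delta\le t\le T).
\]
Lemma \ref{lem:select} now gives a deterministic null control $v$ of $y_0$ such that
\begin{equation}\label{eq:weight}
\|v(t)\|\le g(t)\exp\Big(\frac\beta{\max\{t_0-t,\delta\}}-\mu(t-t_0+\delta)_+\Big),\qquad\int_0^Tg\,dt\le C.
\end{equation}
Let $\xi$ be the corresponding solution of \eqref{eq:det}.

\emph{Step 2: the state is almost zero at $t_0$.} By \eqref{eq:low} and \eqref{eq:weight},
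\[
\|\cE_\mu\xi(t_0)\|\le\int_{t_0}^Te^{\mu(t-t_0)}\|v(t)\|\,dt\le Ce^{\beta/\delta-\mu\delta}.
\]
Since $(t_0-t)+(t-t_0+\delta)_+\ge\delta$, Duhamel's formula also gives
\[
\|\cE_\mu^\perp\xi(t_0)\|\le e^{-\mu t_0}\|y_0\|+\int_0^{t_0}e^{-\mu(t_0-t)}\|v(t)\|\,dt\le e^{-\mu t_0}\|y_0\|+Ce^{\beta/\delta-\mu\delta}.
\]
Fix $t_0$ and let $\delta\to0$. Then $\mu\delta^2\to\infty$, because $a'<a$. Hence $\|\xi(t_0)\|\to0$.

\emph{Step 3: the control has little effect on the support of $\psi$.} The Davies--Gaffney estimate \cite{Da} states that $\|\chi_GS(r)\psi\|\le e^{-d^2/(4r)}$ for $r>0$. With Duhamel's formula and \eqref{eq:weight}, it gives
\begin{align*}
|\langle S(t_0)y_0,\psi\rangle|&\le\|\xi(t_0)\|+\int_0^{t_0}g(t)\exp\Big(-\frac{d^2/4-\beta}{t_0-t}\Big)dt\\
&\le\|\xi(t_0)\|+C\exp\Big(-\frac{d^2/4-\beta}{t_0}\Big).
\end{align*}
Let $\delta\to0$, and then $t_0\to0$. We obtain $\langle y_0,\psi\rangle=0$.
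\end{proof}

\begin{remark}
Let $E=(0,T)$, $d_G>0$ and $a<a_0$. Let $q^*(a)$ be the supremum of those $q$ for which every state has a null control in $L^q_\F$. Theorem \ref{thm:lognormal} gives
\[
a_0^2\le a^2q^*(a)\le\frac2{d_G^2}.
\]
So the critical moment has order $a^{-2}$, uniformly in $T$ and $\sigma$. We do not know whether the upper bound is attained.
\end{remark}

\begin{remark}
The fourth order equation \eqref{eq:fourth} has no such obstruction when $E=(0,T)$. Use Proposition \ref{prop:stages} with $\kappa=1/4$, so that $\e_k=L_k^{-3}$, and with $R=1/(2a)$. For every $q$ and all large $k$, the right side of \eqref{eq:Vtrigger} is at most $e^{-5q\Theta L_k}$, and that of \eqref{eq:Fstage} is at most $L_k/(10q\Theta)$. Hence, for the coefficient \eqref{eq:logn} and any $a>0$, every state has a null control with moments of all orders.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AP} L. Andersen and V. Piterbarg, Moment explosions in stochastic volatility models, \emph{Finance Stoch.} 11 (2007), 29--50.

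\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014), 2433--2475.

\bibitem{BPS} R. Buffe, K. D. Phung and A. Slimani, An optimal spectral inequality for degenerate operators, \emph{SIAM J. Control Optim.} 62 (2024).

\bibitem{Da} E. B. Davies, Heat kernel bounds, conservation of probability and the Feller property, \emph{J. Anal. Math.} 58 (1992), 99--119.

\bibitem{HLP} V. Hern\'andez-Santamar\'ia, K. Le Balc'h and L. Peralta, Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback, arXiv:2604.08683.

\bibitem{HP} V. Hern\'andez-Santamar\'ia and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

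\bibitem{HL} F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{LiuW} Y. Liu and W. Wu, Null and approximate controllability of stochastic parabolic equations from measurable space--time sets, arXiv:2611.40695.

\bibitem{LWYZ} Y. Liu, W. Wu, D. Yang and J. Zhong, Observability inequalities for the backward stochastic evolution equations and their applications, arXiv preprint, August 2023.

\bibitem{Lu} Q. L\"u, Some results on the controllability of forward stochastic heat equations with control on the drift, \emph{J. Funct. Anal.} 260 (2011), 832--851.

\bibitem{LuW} Q. L\"u and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

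\bibitem{Mi} L. Miller, Geometric bounds on the growth rate of null-controllability cost for the heat equation in small time, \emph{J. Differential Equations} 204 (2004), 202--226.

\bibitem{PW} K. D. Phung and G. Wang, An observability estimate for parabolic equations from a measurable set in time and its applications, \emph{J. Eur. Math. Soc.} 15 (2013), 681--703.

\bibitem{TZ} S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, \emph{SIAM J. Control Optim.} 48 (2009), 2191--2216.

\bibitem{WZ} G. Wang and C. Zhang, Observability inequalities from measurable sets for some abstract evolution equations, \emph{SIAM J. Control Optim.} 55 (2017), 1862--1886.

\bibitem{Xiang} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, \emph{ESAIM Control Optim. Calc. Var.} 30 (2024).

\bibitem{YZ} D. Yang and J. Zhong, Observability inequality of backward stochastic heat equations for measurable sets and its applications, \emph{SIAM J. Control Optim.} 54 (2016), 1157--1175.

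\end{thebibliography}

\end{document}
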